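\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Spectral Gap Metric for the Least Squares\\ Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lift and Projection (LP) method fits $m$ eigenvalues of an affine family of real symmetric $n\times n$ matrices to prescribed values. Bloor Riley, Webb and Baker (arXiv:2504.07809) showed that it is gradient descent in the metric given by the Gram matrix $B$ of the family, and that each step lowers the objective $F$ by at least $\frac12\nabla F^TB^{-1}\nabla F$. We strengthen this in two ways. First, we find the best constant in this inequality for every choice of basis matrices, together with a sharp limit on the speed of LP. Second, we prove that the inequality survives when $B$ is replaced, in both the step and the bound, by an explicit metric $G\le B$ built from the same eigenvectors, the residual and one spectral gap. This holds at every point with nonzero residual, including points where $F$ is not differentiable, and the damping weight in $G$ cannot in general be reduced. The resulting method needs no line search. Its iterates converge to a stationary point unless they tend to infinity. Near an exact solution with a positive gap and a local error bound they converge quadratically, even if prescribed eigenvalues are repeated. The main tool is a Hoffman--Wielandt inequality with a remainder term.
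\end{abstract}

\section{Introduction}\label{sec:intro}
Fix real symmetric $n\times n$ matrices $A_0,\dots,A_\ell$, with $A_1,\dots,A_\ell$ linearly independent, and put
\begin{equation}
A(x)=A_0+\tilde A(x),\qquad \tilde A(x)=\sum_{i=1}^\ell x_iA_i,\qquad x\in\R^\ell .
\end{equation}
Write $\lambda_1(x)\le\dots\le\lambda_n(x)$ for the eigenvalues of $A(x)$.

\begin{problem}[Least Squares Inverse Eigenvalue Problem \cite{CC}]\label{prob}
For prescribed values $\lambda_1^*\le\dots\le\lambda_m^*$ with $m\le n$, minimise over $x\in\R^\ell$ the function
\begin{equation}
F(x)=\min_{\rho\in S_n}\ \frac12\sum_{i=1}^m\big(\lambda_{\rho_i}(x)-\lambda_i^*\big)^2 .
\end{equation}
\end{problem}

We leave aside the case where $m=n$ and $\lambda_1^*=\lambda_n^*$, which is a linear least squares problem. Let $\Lambda^*=\diag(\lambda_1^*,\dots,\lambda_m^*)$, and call $e(x)=\sqrt{2F(x)}$ the \emph{residual}. A \emph{matching} at $x$ is a matrix $Q_1=(q_1,\dots,q_m)$ with orthonormal columns, together with a vector $r\in\R^m$, such that
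\begin{equation}\label{eq:matching}
A(x)Q_1=Q_1(\Lambda^*+R),\qquad R=\diag(r),\qquad \|r\|_2=e(x).
\end{equation}
It records the eigenpairs selected by an optimal $\rho$. The other $n-m$ eigenvalues are \emph{unmatched}. Each matching defines
\[
g=J_r^Tr,\qquad (J_r)_{ij}=q_i^TA_jq_i .
\]
Wherever $F$ is differentiable, $g=\nabla F(x)$ (see Lemma \ref{lem:kahan}). We call $x$ \emph{stationary} if $g=0$ for some matching at $x$. Where there are several matchings, the algorithms below may use any of them.

The Lift and Projection (LP) method of Chen and Chu \cite{CC} lifts $A(x^k)$ to $Z^k=A(x^k)-Q_1RQ_1^T$ and projects $Z^k$ back onto the affine family. Bloor Riley, Webb and Baker \cite{BWB} identified this with the Riemannian gradient step $x^{k+1}=x^k-B^{-1}g^k$, where $B_{ij}=\langle A_i,A_j\rangle_F$. Their convergence theorem \cite[Theorem 1.2]{BWB} is the inequality
\begin{equation}\label{eq:BWB}
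F(x^{k+1})\le F(x^k)-\tfrac12 (g^k)^TB^{-1}g^k .
\end{equation}
Thus LP descends from any starting point, with unit steps and only a partial eigendecomposition.

Faster methods for Problem \ref{prob} have required extra safeguards. Chen and Chu switch from LP to Newton's method once $\rho$ has been identified \cite{CC}. Yao, Bai, Jin and Zhao \cite{YBJZ} apply Gauss--Newton with an Armijo search on a product manifold involving the full orthogonal group, and obtain quadratic convergence at regular exact solutions. Further Riemannian methods appear in \cite{ZJY1,ZJY2}. For inverse singular value problems, Yu, Wang, Shen and Li \cite{YWSL} recently combined a Levenberg--Marquardt direction with an Armijo search. Newton-type alternatives to alternating projections on more general sets are studied in \cite{XWTT,ZC}. We will show that a change of metric alone gives fast local convergence while retaining \eqref{eq:BWB}.

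We start by finding exactly what LP can achieve. For a symmetric matrix $V$, let $\|V\|_{(m)}^2$ be the sum of the $m$ largest eigenvalues of $V^2$, and set
\begin{equation}\label{eq:beta}
\beta=\max_{v\ne0}\frac{\|\tilde A(v)\|_{(m)}^2}{\|\tilde A(v)\|_F^2}\in\Big[\frac mn,1\Big].
\end{equation}
Note that $\beta<1$ unless some nonzero $\tilde A(v)$ has rank at most $m$. In Section \ref{sec:LP} we prove the following.

\begin{theorem}\label{thm:LP}
Every step of the LP method satisfies
\begin{equation}\label{eq:LP}
(1-\beta)^2F(x^k)\ \le\ F(x^{k+1})\ \le\ F(x^k)-\Big(1-\frac\beta2\Big)(g^k)^TB^{-1}g^k .
\end{equation}
For every choice of $A_1,\dots,A_\ell$ and $\Lambda^*$, there is an $A_0$ and a run of LP with $F(x^0)>0$ for which both inequalities are equalities at every step.
\end{theorem}

In particular, LP needs at least $1/(2\beta)$ steps to halve a nonzero residual, wherever it starts. For spin chains with $m$ fixed, this number grows exponentially with the number of spins (Example \ref{ex:spin}). To do better we must change the metric.

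The new metric has three ingredients. The first is the \emph{gap} $\gamma\ge0$ of a matching: the smallest distance from a prescribed value to a different prescribed value or to an unmatched eigenvalue. Repetitions among the $\lambda_i^*$ do not make $\gamma$ vanish, and if $m=n$ then $\gamma$ is a positive constant. The second is the symmetric matrix $K$ defined by
\begin{equation}\label{eq:K}
v^TKv=\|D(v)\|_F^2,\qquad
D(v)_{ij}=\begin{cases}q_i^T\tilde A(v)q_j&\text{if }\lambda_i^*=\lambda_j^*,\\0&\text{otherwise.}\end{cases}
\end{equation}
For distinct prescribed values, $K$ is the Gauss--Newton matrix $J_r^TJ_r$. The use of off-diagonal entries for repeated values goes back to Friedland, Nocedal and Overton \cite{FNO}. The third is a fixed symmetric matrix $C$ satisfying
\begin{equation}\label{eq:C}
v^TCv\ \ge\ \min\big\{\|\tilde A(v)\|_F^2,\ 4\|\tilde A(v)\|_{(m)}^2\big\}\qquad\text{for all }v\in\R^\ell .
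\end{equation}
One may take $C=B$, or $C=\min\{1,4\bar\beta\}B$ for any upper bound $\bar\beta\ge\beta$. Another choice, which involves only spectral norms, is $C=4m\ell\diag(\|A_1\|_2^2,\dots,\|A_\ell\|_2^2)$.

At a point with $e(x)>0$, the \emph{gap metric} is
\begin{equation}\label{eq:G}
G=K+\mu\,(C-K),\qquad \mu=\frac{e(x)}{e(x)+\gamma/\sqrt2}\in(0,1].
\end{equation}
It need not vary continuously with $x$. Our main result is proved in Section \ref{sec:gap}. Inequalities between symmetric matrices refer to the Loewner order.

\begin{theorem}\label{thm:main}
Let $C$ satisfy \eqref{eq:C}. At every $x$ with $F(x)>0$, and for every matching, we have $0<\mu C\le G\le C$ and
\begin{equation}\label{eq:main}
F(x-\alpha G^{-1}g)\le F(x)-\alpha\Big(1-\frac\alpha2\Big)g^TG^{-1}g\qquad\text{for }0\le\alpha\le2 .
\end{equation}
The weight $\mu$ is optimal in the following sense. Given any positive values of the residual and the gap, and any $c\in(0,1)$, there is a $2\times2$ problem with $C=B$, and a point with that residual and gap, at which \eqref{eq:main} fails for $\alpha=1$ if $\mu$ is replaced by $c\mu$.
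\end{theorem}

The case $\alpha=1$ gives Algorithm \ref{alg}. Whenever $C\le B$, its guaranteed decrease $\frac12g^TG^{-1}g$ is at least that in \eqref{eq:BWB}. If $C=4\bar\beta B$, it is at least $1/(4\bar\beta)$ times that in \eqref{eq:BWB}. The matrix $K$ is formed from the products $A_jQ_1$, which are already needed for $g$. The only new spectral information is the position of the unmatched eigenvalue nearest to the prescribed values.

\begin{algorithm}[t]
\caption{Gradient descent in the gap metric}\label{alg}
\begin{algorithmic}
\State \textbf{given} $x^0\in\R^\ell$ and $C$ satisfying \eqref{eq:C}
\For{$k=0,1,2,\dots$}
\State Find a matching at $x^k$, with residual $e_k$ and gap $\gamma_k$
\State If $e_k=0$, stop (the sequence is then regarded as constant)
\State Form $g^k=J_r^Tr$, and form $G_k$ by \eqref{eq:K} and \eqref{eq:G}
\State $x^{k+1}=x^k-G_k^{-1}g^k$
\EndFor
\end{algorithmic}
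\end{algorithm}

The closest general result is due to Marumo, Okuno and Takeda \cite[Lemma 1]{MOT}, following Nesterov \cite{Nes}. They show that if a residual map $r$ has an $L$-Lipschitz Jacobian, then the Levenberg--Marquardt model with damping at least $L\|r\|_2$ majorises the objective on a sublevel set of the model. We borrow this idea of majorising on a sublevel set. Their hypothesis fails for Problem \ref{prob}, since second derivatives of eigenvalues blow up near collisions and $\rho$ can jump. Theorem \ref{thm:main} shows that collisions between matched eigenvalues do no harm, and it gives the damping explicitly, with no constant to be found by backtracking.

In Sections \ref{sec:global} and \ref{sec:local} we deduce the convergence properties of the algorithm.

\begin{theorem}\label{thm:global}
For every $x^0$, either the iterates of Algorithm \ref{alg} satisfy $\|x^k\|_2\to\infty$, or $\sum_k\|x^{k+1}-x^k\|_2<\infty$ and they converge to a stationary point. The first case cannot occur if every nonzero $\tilde A(v)$ has nullity less than $m$, and in particular if $m=n$.
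\end{theorem}

Write $\|v\|_C=(v^TCv)^{1/2}$, and similarly for other positive semidefinite matrices. Let $\dist_C$ denote distance in this norm.

\begin{theorem}\label{thm:local}
Let $F$ equal a constant $F_*$ on a nonempty closed set $S$, and let $0<\sigma\le1$. Suppose that
\begin{equation}\label{eq:growth}
F(x)-F_*\ge\tfrac12\sigma^2\dist_C(x,S)^2
\end{equation}
holds at an iterate $x^k$ of Algorithm \ref{alg}, and that $0<e_k\le\sigma^2\gamma_k/20$. Then
\begin{equation}\label{eq:linear}
F(x^{k+1})-F_*\le\frac{6e_k}{\sigma^2\gamma_k}\big(F(x^k)-F_*\big).
\end{equation}
If moreover $F_*=0$ and \eqref{eq:growth} also holds at $x^{k+1}$, then
\begin{equation}\label{eq:quadratic}
e_{k+1}\le\frac{10\,e_k^2}{\sigma^2\gamma_k}.
\end{equation}
\end{theorem}

The dimensions $n$, $m$ and $\ell$ affect these rates only through $\sigma$ and $\gamma_k$. Solutions need not be isolated. Section \ref{sec:examples} compares the two methods on some explicit families.

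\section{Lift and Projection}\label{sec:LP}
The proof of \eqref{eq:BWB} in \cite{BWB} compares $B$ with the Hessian of $F$. We use residual bounds instead, which require no differentiability. Throughout, $V$ stands for $\tilde A(v)$, so that $v^TBv=\|V\|_F^2$ and $g^Tv=\langle R,Q_1^TVQ_1\rangle_F$. By Ky Fan's maximum principle,
\begin{equation}\label{eq:fan}
\|VQ\|_F\le\|V\|_{(m)}\quad\text{whenever $Q$ has at most $m$ columns and $Q^TQ=I$.}
\end{equation}
This and the other classical matrix inequalities that we use can be found in \cite{Bha}.

\subsection{A Residual Bound}
The first lemma is a known residual bound of Kahan's type \cite{Kah}, \cite[Chapter IV]{SS}, written in our notation.

\begin{lemma}\label{lem:kahan}
For every matching at $x$ and every $v\in\R^\ell$,
\begin{equation}\label{eq:kahan}
F(x+v)\le\tfrac12\|Q_1R+VQ_1\|_F^2=F(x)+g^Tv+\tfrac12\|VQ_1\|_F^2 .
\end{equation}
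Consequently $|e(x+v)-e(x)|\le\|V\|_{(m)}$, and $g=\nabla F(x)$ if $F$ is differentiable at $x$.
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_n$ be ordered orthonormal eigenvectors of $A(x+v)$, and complete $q_1,\dots,q_m$ to an orthonormal basis of $\R^n$. By \eqref{eq:matching},
\[
\|Q_1R+VQ_1\|_F^2=\|A(x+v)Q_1-Q_1\Lambda^*\|_F^2=\sum_{i=1}^m\sum_{j=1}^n(u_j^Tq_i)^2\big(\lambda_j(x+v)-\lambda_i^*\big)^2 .
\]
The $n\times n$ matrix with entries $(u_j^Tq_i)^2$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. Hence the sum is at least $2F(x+v)$, which proves \eqref{eq:kahan}. By \eqref{eq:fan} we get $e(x+v)\le e(x)+\|V\|_{(m)}$, and the two points can be interchanged. Finally, the two sides of \eqref{eq:kahan} agree at $v=0$, so their gradients agree there if both exist.
\end{proof}

\subsection{The Sharp Descent Constant}
\begin{proof}[Proof of Theorem \ref{thm:LP}]
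Let $x=x^k$ and $v=-B^{-1}g$, so that $\|V\|_F^2=-g^Tv=g^TB^{-1}g$. The upper bound follows from \eqref{eq:kahan}, because $\|VQ_1\|_F^2\le\beta\|V\|_F^2$. For the lower bound,
\[
\|V\|_{(m)}^2\le\beta\|V\|_F^2=-\beta\langle R,Q_1^TVQ_1\rangle_F\le\beta\, e(x)\|V\|_{(m)} .
\]
Thus $\|V\|_{(m)}\le\beta e(x)$, and Lemma \ref{lem:kahan} gives $e(x+v)\ge(1-\beta)e(x)$.

For equality, let $u$ attain the maximum in \eqref{eq:beta}, with $\|u\|_B=1$. Choose orthonormal eigenvectors $Q_1$ with $\tilde A(u)Q_1=Q_1\Theta$, where $\Theta$ is diagonal and $\|\Theta\|_F^2=\beta$. Put
\[
A_0=Q_1\Lambda^*Q_1^T+(\lambda_m^*+1)(I-Q_1Q_1^T).
\]
For small $s$, the matrices $Q_1$ and $R=s\Theta$ give a matching at $su$, and $F(su)=\frac12\beta s^2$. The linear functional $v\mapsto\langle\Theta,Q_1^TVQ_1\rangle_F$ is bounded by $\beta\|v\|_B$ and equals $\beta$ at $u$, so it is $v\mapsto\beta u^TBv$. Therefore $g=s\beta Bu$, and LP maps $su$ to $(1-\beta)su$. Since $g^TB^{-1}g=\beta^2s^2$, both inequalities in \eqref{eq:LP} are equalities.
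\end{proof}

\section{Gradient Descent in the Gap Metric}\label{sec:gap}
In this section we prove Theorem \ref{thm:main}. We first establish a matrix inequality, and then use it to compare the residual with its linearisation.

\subsection{A Hoffman--Wielandt Inequality with Remainder}
The Hoffman--Wielandt inequality says that $\|y-z\|_2\le\|Y-Z\|_F$ for symmetric matrices $Y,Z$ with increasingly ordered eigenvalues $y,z$. Equivalently, $\operatorname{Tr}(YZ)\le y^Tz$. We need a lower bound for the slack.

\begin{lemma}\label{lem:HW}
Let $Z=\diag(z)$ with $z_1\le\dots\le z_n$, and let $\delta\ge0$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_N$, and suppose that entries of $z$ in different blocks differ by at least $\delta$. Let $Y$ be symmetric with ordered eigenvalues $y$. Let $d\in\R^n$ list, on each $I_j$, the ordered eigenvalues of the principal submatrix of $Y$ indexed by $I_j$. Then
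\begin{equation}\label{eq:HW}
\|y-z\|_2^2+\sqrt2\,\delta\,\|y-d\|_2\le\|Y-Z\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
The trace inequality, applied in each block, gives $\operatorname{Tr}(YZ)\le d^Tz$. Hence
\begin{equation}\label{eq:slack}
\|Y-Z\|_F^2-\|y-z\|_2^2=2\big(y^Tz-\operatorname{Tr}(YZ)\big)\ge2z^T(y-d).
\end{equation}
We pass from $y$ to $d$ by detaching one block at a time. For $0\le j\le N-1$, let $y^{(j)}$ agree with $d$ on $I_1\cup\dots\cup I_j$. On the remaining indices, let it list the ordered eigenvalues of the principal submatrix indexed by $I_{j+1}\cup\dots\cup I_N$. Then $y^{(0)}=y$ and $y^{(N-1)}=d$.

Fix $1\le j\le N-1$ and put $u=y^{(j-1)}-y^{(j)}$. This vector vanishes on the blocks before $I_j$. By Cauchy interlacing, it is nonpositive on $I_j$ and nonnegative on all later blocks. Comparing traces shows that its entries sum to zero. If $s$ is the sum of its positive entries, it follows that $z^Tu\ge\delta s$ and $\|u\|_2\le\sqrt2\,s$. Thus $2z^Tu\ge\sqrt2\,\delta\|u\|_2$. Summing over $j$ and using the triangle inequality gives $2z^T(y-d)\ge\sqrt2\,\delta\|y-d\|_2$. With \eqref{eq:slack}, this proves the lemma.
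\end{proof}

Sharp bounds on the effect of discarding off-diagonal blocks are given by Li and Li \cite{LL} and by Zhang and Li \cite{ZL}, in terms of the separation between the spectra of the diagonal blocks of $Y$. In \eqref{eq:HW} the separation belongs to $Z$, and $Y$ is arbitrary. This is what will allow steps of any length.

\subsection{Bounds on the Residual}
Fix $x$ and a matching at $x$, and complete $Q_1$ to an orthogonal matrix $(Q_1\ Q_2)$. Write $e=e(x)$ and $\tau=\gamma/\sqrt2$. For $v\in\R^\ell$ define nonnegative numbers $a=a(v)$, $b=b(v)$ and $t=t(v)$ by
\begin{gather*}
a=\|R+D(v)\|_F,\qquad t^2=v^T(C-K)v,\\
b^2=\|Q_1^TVQ_1\|_F^2+2\|Q_2^TVQ_1\|_F^2-v^TKv .
\end{gather*}
The expression for $b^2$ is nonnegative because $D(v)$ is obtained from $Q_1^TVQ_1$ by setting some entries to zero. By \eqref{eq:fan} and \eqref{eq:C},
\begin{equation}\label{eq:b}
v^TKv+b^2\le\min\big\{\|V\|_F^2,\ 2\|V\|_{(m)}^2\big\}\le v^TCv .
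\end{equation}
So $K\le C$, the function $t$ is a seminorm, and $b\le t\le\|v\|_C$. Condition \eqref{eq:C} also gives $\|V\|_2\le\|V\|_{(m)}\le\|v\|_C$, so $C$ is positive definite. Since $g^Tv=\langle R,D(v)\rangle_F$,
\begin{equation}\label{eq:at}
a^2+t^2=e^2+2g^Tv+\|v\|_C^2\le(e+\|v\|_C)^2 .
\end{equation}

\begin{lemma}\label{lem:lift}
Let $H$ be a symmetric matrix of order $n-m$, and let $0\le\delta\le\gamma$. Suppose that every eigenvalue of $H$ is at distance at least $\delta$ from every prescribed value. Put $Z_H=Q_1\Lambda^*Q_1^T+Q_2HQ_2^T$. Then for each $v$ there is a number $\hat e\ge e(x+v)$ such that
\begin{equation}\label{eq:lift}
\hat e^2+\sqrt2\,\delta\,|\hat e-a|\le\|A(x+v)-Z_H\|_F^2 .
\end{equation}
If $\|A(x+v)-Z_H\|_F<\delta/2$, then one can take $\hat e=e(x+v)$.
\end{lemma}
\begin{proof}
Use an orthonormal eigenbasis of $Z_H$ that contains $q_1,\dots,q_m$ and is ordered by increasing eigenvalue. Let $Y$ and $Z=\diag(z)$ represent $A(x+v)$ and $Z_H$ in this basis, and let $y$ list the ordered eigenvalues of $Y$. Let $P$ be the set of positions of $q_1,\dots,q_m$, and put $\hat e=\|y_P-z_P\|_2$. This is the residual of one particular permutation, so $\hat e\ge e(x+v)$. If $\delta=0$, then \eqref{eq:lift} follows from the Hoffman--Wielandt inequality.

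Suppose that $\delta>0$. Take as blocks the positions of each distinct prescribed value, and each maximal run of consecutive positions outside $P$. Of two adjacent blocks at least one lies in $P$, so Lemma \ref{lem:HW} applies. The diagonal blocks of $Y$ inside $P$ are those of $\Lambda^*+R+D(v)$, and $\Lambda^*$ is scalar on each of them. Hence $\|d_P-z_P\|_2=a$, and
\[
\|y-d\|_2\ge\|y_P-d_P\|_2\ge|\hat e-a| .
\]
Since also $\|y-z\|_2\ge\hat e$, we obtain \eqref{eq:lift}.

Finally, if $\|Y-Z\|_F<\delta/2$, then $|y_i-z_i|<\delta/2$ for all $i$. The $y_i$ in the block of a prescribed value are then closer to that value than any other $y_i$. Our permutation therefore minimises the contribution of each distinct prescribed value separately, so it is optimal.
\end{proof}

The next lemma is the key estimate. Its first part holds with no restriction on $v$.

\begin{lemma}\label{lem:key}
For every $v\in\R^\ell$,
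\begin{equation}\label{eq:upper}
\big(\tau+e(x+v)\big)^2\le\big(\tau+a(v)\big)^2+t(v)^2 .
\end{equation}
If $\gamma>0$ and $e+\|v\|_C\le\gamma/4$, then also
\begin{equation}\label{eq:lower}
a(v)\le e(x+v)+2t(v)^2/\gamma .
\end{equation}
\end{lemma}
\begin{proof}
Write $e_+=e(x+v)$. We use Lemma \ref{lem:lift} with two choices of $H$.
\begin{enumerate}
\item[(i)] Take $H=Q_2^TA(x)Q_2$ and $\delta=\gamma$. Then $A(x+v)-Z_H=Q_1RQ_1^T+V$, so the right side of \eqref{eq:lift} is $e^2+2g^Tv+\|V\|_F^2$.
\item[(ii)] Take $H=Q_2^TA(x+v)Q_2$ and $\delta=\max\{0,\gamma-\|V\|_2\}$, which is allowed by Weyl's inequality. The block $Q_2^TVQ_2$ now cancels, and the right side of \eqref{eq:lift} is $a^2+b^2$.
\end{enumerate}
Inequality \eqref{eq:upper} is trivial if $e_+\le a$, so assume $e_+>a$. It can be rewritten as
\begin{equation}\label{eq:upper2}
e_+^2+\sqrt2\,\gamma(e_+-a)\le a^2+t^2 .
\end{equation}
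If $v^TCv\ge\|V\|_F^2$, this follows from (i) and \eqref{eq:at}. Otherwise $v^TCv\ge4\|V\|_{(m)}^2$, by \eqref{eq:C}. Choice (ii) gives
\[
e_+^2+\sqrt2\,\delta(e_+-a)\le a^2+b^2 .
\]
In particular $e_+-a\le b\le\sqrt2\|V\|_{(m)}$. Since $\gamma-\delta\le\|V\|_{(m)}$, we conclude from \eqref{eq:b} that
\[
e_+^2+\sqrt2\,\gamma(e_+-a)\le a^2+b^2+2\|V\|_{(m)}^2\le a^2+4\|V\|_{(m)}^2-v^TKv\le a^2+t^2 .
\]

For \eqref{eq:lower} we use (ii) again. Now $\delta\ge3\gamma/4$, and $(a^2+b^2)^{1/2}\le\gamma/4<\delta/2$ by \eqref{eq:at}. So we can take $\hat e=e_+$. We may assume $a>e_+$, and then \eqref{eq:lift} reads
\[
(a-e_+)\big(\sqrt2\,\delta-a-e_+\big)\le b^2\le t^2 .
\]
The second factor is at least $(3\sqrt2/4-1/2)\gamma>\gamma/2$, which gives \eqref{eq:lower}.
\end{proof}

\subsection{The Descent Inequality}
Suppose that $e>0$, and consider the quadratic model
\begin{equation}\label{eq:model}
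M(v)=a(v)^2+\mu\,t(v)^2=e^2+2g^Tv+v^TGv .
\end{equation}
Its minimiser is the step $-G^{-1}g$ of Algorithm \ref{alg}. When $C=B$ and $\gamma>0$, the numbers $a$ and $t$ are the lengths of the components of $A(x+v)-Z^k$ normal and tangent to the spectral constraint manifold at the lift $Z^k$. The algorithm is then a lift followed by a projection in which tangential errors have weight $\mu$. LP gives them weight one.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $0\le K\le C$ and $C>0$, we have $0<\mu C\le G\le C$. We claim that
\begin{equation}\label{eq:majorise}
M(v)\le e^2\quad\Longrightarrow\quad e(x+v)^2\le M(v).
\end{equation}
Put $s=M(v)^{1/2}$. Then $a\le s\le e$, so $s-a\ge(s^2-a^2)/(2e)$. As $s^2-a^2=\mu t^2$,
\[
(\tau+s)^2-(\tau+a)^2=s^2-a^2+2\tau(s-a)\ge\mu t^2\Big(1+\frac\tau e\Big)=t^2 .
\]
Comparison with \eqref{eq:upper} gives $e(x+v)\le s$, as claimed. For $v=-\alpha G^{-1}g$ with $0\le\alpha\le2$ we have $M(v)=e^2-\alpha(2-\alpha)g^TG^{-1}g\le e^2$, and \eqref{eq:main} follows.

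To prove optimality, fix $e>0$, $\gamma>0$ and $c\in(0,1)$. For small $\phi>0$ let
\[
A(\xi)=\frac1{\sqrt2}\begin{pmatrix}h&\xi\\ \xi&-h\end{pmatrix},\qquad h=(\tau+e)\cos\phi,\qquad \Lambda^*=\diag(-\gamma/2,\gamma/2).
\]
Then $B=1$, the gap is $\gamma$, and $F(\xi)=\frac12\big(\sqrt{h^2+\xi^2}-\tau\big)^2$. At $x=(\tau+e)\sin\phi$ the residual is $e$, while $g=\mu x$ and $K=\sin^2\phi$. With weight $c\mu$ the metric is $G_c=c\mu+O(\phi^2)$, so the next point is $x_+=(1-1/c)x+O(\phi^3)$. Therefore
\[
F(x)-F(x_+)=\frac\mu2(x^2-x_+^2)+O(\phi^4)=\Big(2-\frac1c\Big)\frac{\mu x^2}{2c}+O(\phi^4).
\]
On the other hand, $g^2/(2G_c)=\mu x^2/(2c)+O(\phi^4)$. Since $2-1/c<1$, the inequality fails for small $\phi$.
\end{proof}

\subsection{Fitting the Smallest Eigenvalues}
The largest computation in \cite{BWB} uses a variant called RGD LP Min, which fixes $\rho_i=i$. Its objective is $F_{\min}(x)=\frac12\sum_{i\le m}(\lambda_i(x)-\lambda_i^*)^2$. Our argument covers this objective under a condition that can be checked with one further eigenvalue. Example \ref{ex:cycle} shows that the condition cannot be dropped.

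\begin{proposition}\label{prop:min}
Let $m<n$, $F_{\min}(x)>0$ and $\lambda_{m+1}(x)\ge\lambda_m^*$. Form $r$, $g$, $\gamma$ and $G$ from the $m$ smallest eigenvalues of $A(x)$ and their eigenvectors, with $\|r\|_2$ in place of $e(x)$. Then \eqref{eq:main} holds with $F_{\min}$ in place of $F$.
\end{proposition}
\begin{proof}
Fix $v$. Choose $U=(Q_1\ U_2)$ with at most $2m$ orthonormal columns, whose range contains $m$ orthonormal eigenvectors for the $m$ smallest eigenvalues of $A(x+v)$. By interlacing, these are also the $m$ smallest eigenvalues of $Y=U^TA(x+v)U$. The eigenvalues of $H=U_2^TA(x)U_2$ are at least $\lambda_{m+1}(x)\ge\lambda_m^*+\gamma$.

Apply the proof of \eqref{eq:lift} to $Y$ and $Z=\diag(\Lambda^*,H)$, with $\delta=\gamma$. We can take $P=\{1,\dots,m\}$, so $\hat e^2=2F_{\min}(x+v)$, and
\[
\hat e^2+\sqrt2\,\gamma|\hat e-a|\le\|r\|_2^2+2g^Tv+\|U^TVU\|_F^2\le a^2+t^2 .
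\]
The last step uses $\|U^TVU\|_F^2\le\min\{\|V\|_F^2,2\|V\|_{(m)}^2\}\le v^TCv$. This gives \eqref{eq:upper2} for $F_{\min}$, and the proof of \eqref{eq:main} then applies unchanged.
\end{proof}

\section{Global Convergence}\label{sec:global}
We follow the standard route from a \L ojasiewicz inequality to finite length \cite{Kur,AMA}; see \cite{Noll} for its use with alternating projections. Because $G$ may be discontinuous, and may become singular as the residual tends to zero, we prove the required inequality directly.

We use the following facts about semialgebraic sets \cite{BCR,vdD}. Sets defined from them by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $s>0$ is, for small $s$, a convergent power series in $s^{1/N}$ for some positive integer $N$.

\begin{lemma}\label{lem:KL}
Let $\Omega\subset\R^\ell$ be a closed ball in the norm $\|\cdot\|_C$, and let $e_*\ge0$. There are $c,\eta>0$ and $\theta\in(0,\frac12]$ such that
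\begin{equation}\label{eq:KL}
\omega:=\frac{(\mu\,g^TG^{-1}g)^{1/2}}{e(x)}\ \ge\ c\,\big(e(x)-e_*\big)^{1-\theta}
\end{equation}
for every matching at every $x\in\Omega$ with $0<e(x)-e_*<\eta$.
\end{lemma}
\begin{proof}
The triples $(x,Q_1,r)$ that satisfy \eqref{eq:matching} with $x\in\Omega$ and $e(x)>e_*$ form a bounded semialgebraic set. On it, $\gamma$ and $\omega$ are semialgebraic and $\gamma$ is bounded. The set of values of $e(x)-e_*$ either misses or contains an interval $(0,\eta)$. In the first case there is nothing to prove.

In the second case, let $\psi(s)$ be the infimum of $\omega$ over the triples with $e(x)=e_*+s$. Select a semialgebraic curve $(x(s),Q_1(s),r(s))$ of such triples with $\omega\le\psi(s)+s$. For small $s$ this curve is a power series in $s^\theta$, where $\theta=1/N$ and $N\ge2$. Its derivative is therefore $O(s^{\theta-1})$. Differentiating \eqref{eq:matching} gives
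\begin{equation}\label{eq:diff}
q_i^T\tilde A(\dot x)q_j=\delta_{ij}\dot r_j+(r_j-r_i)\,q_i^T\dot q_j\qquad\text{whenever }\lambda_i^*=\lambda_j^* .
\end{equation}
Since $\|r\|_2=e_*+s$, the case $i=j$ yields $g^T\dot x=r^T\dot r=e(x)$. By the Cauchy--Schwarz inequality and $G\le K+\mu C$,
\[
\omega^{-2}\le\mu^{-1}\|\dot x\|_G^2\le\mu^{-1}\|D(\dot x)\|_F^2+\|\dot x\|_C^2 .
\]
If $e_*>0$, then $\mu^{-1}$ is bounded, and the right side is $O(s^{2\theta-2})$. If $e_*=0$, then $\mu^{-1}=O(s^{-1})$ and $r=O(s)$. The series for $r$ then shows that $\dot r=O(1)$, so $D(\dot x)=O(1)$ by \eqref{eq:diff}. As $\theta\le\frac12$, the right side is again $O(s^{2\theta-2})$.

In both cases there is $c>0$ such that $\psi(s)\ge2cs^{1-\theta}-s\ge cs^{1-\theta}$ for small $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
If $\|x^k\|_2$ does not tend to infinity, the sequence has a cluster point $x^*$. By Theorem \ref{thm:main} and continuity, $e_k$ decreases to $e_*=e(x^*)$. Put $s_k=e_k-e_*$ and $p^k=x^{k+1}-x^k$. If some $s_k$ is zero, then $g^k=0$ and the sequence is constant from that point on. So assume that all $s_k$ are positive.

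By \eqref{eq:main}, $e_k^2-e_{k+1}^2\ge\|p^k\|_{G_k}^2=(g^k)^TG_k^{-1}g^k$. Using $G_k\ge\mu_kC$, we obtain
\[
s_k-s_{k+1}\ge\frac{\|p^k\|_{G_k}^2}{2e_k}\ge\tfrac12\,\omega_k\|p^k\|_C ,
\]
where $\omega_k$ is the value of $\omega$ at step $k$. Apply Lemma \ref{lem:KL} to the unit ball $\Omega$ about $x^*$. Whenever $x^k\in\Omega$ and $s_k<\eta$, concavity of $s^\theta$ gives
\begin{equation}\label{eq:length}
\|p^k\|_C\le\frac2c\,s_k^{\theta-1}(s_k-s_{k+1})\le\frac2{c\theta}\big(s_k^\theta-s_{k+1}^\theta\big).
\end{equation}
Choose $j$ with $s_j<\eta$ and $\|x^j-x^*\|_C+2s_j^\theta/(c\theta)<1$. By induction and telescoping, $x^k\in\Omega$ and \eqref{eq:length} holds for all $k\ge j$. The sequence thus has finite length and converges to $x^*$. Since $G_k\le C$, we have $g^k=-G_kp^k\to0$. A subsequence of the matchings converges to a matching at $x^*$, and for this matching $g=0$.

Finally, suppose that every nonzero $\tilde A(v)$ has nullity less than $m$. By compactness there is $\kappa>0$ such that $\|\tilde A(v)Q\|_F\ge\kappa\|v\|_2$ for all $v$ and all $Q$ with $m$ orthonormal columns. Then \eqref{eq:matching} gives $\kappa\|x^k\|_2\le\|A_0\|_F+\|\Lambda^*\|_F+e_0$, so the iterates are bounded.
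\end{proof}

\section{Local Convergence}\label{sec:local}
For smooth residual maps, rates for Levenberg--Marquardt methods under error bounds are known from \cite{YF,FY,BDK}. Here Lemma \ref{lem:key} takes the place of smoothness.

\begin{proof}[Proof of Theorem \ref{thm:local}]
Use the notation of Section \ref{sec:gap} at $x=x^k$. Put $p=-G^{-1}g$, $e_+=e(x+p)$, $e_*=\sqrt{2F_*}$ and $\varepsilon=e/(\sigma^2\gamma)\le1/20$. Then
\[
e\le\frac e\sigma\le\frac\gamma{20},\qquad \frac e\gamma\le\mu\le\frac{\sqrt2\,e}\gamma .
\]
Let $x+w$ be a point of $S$ nearest to $x$. By \eqref{eq:growth}, $\sigma^2\|w\|_C^2\le e^2-e_*^2$. So \eqref{eq:lower} applies, and
\[
a(w)\le e_*+2\|w\|_C^2/\gamma,\qquad 2\|w\|_C^2/\gamma\le2\varepsilon e .
\]
Since $p$ minimises $M$, the implication \eqref{eq:majorise} gives
\[
e_+^2\le M(w)\le e_*^2+\big(4(1+\varepsilon)+\sqrt2\big)\frac e\gamma\|w\|_C^2\le e_*^2+6\varepsilon(e^2-e_*^2).
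\]
This is \eqref{eq:linear}.

Now let $F_*=0$. Then $a(w)\le2\varepsilon e$ and $e_+\le0.6\,e$. From $M(w)=M(p)+\|w-p\|_G^2$ and $G\ge\mu C$ we get
\[
t(p)^2+\|w-p\|_C^2\le\frac{M(w)}\mu\le4\varepsilon^2e\gamma+\frac{e^2}{\sigma^2}=(1+4\varepsilon)\frac{e^2}{\sigma^2}\le1.2\,\frac{e^2}{\sigma^2}.
\]
Hence, using \eqref{eq:growth} only at $x$,
\begin{equation}\label{eq:step}
t(p)\le1.1\,e/\sigma,\qquad\|p\|_C\le2.1\,e/\sigma .
\end{equation}
By \eqref{eq:upper},
\begin{equation}\label{eq:eplus}
e_+\le a(p)+\frac{t(p)^2}{\sqrt2\,\gamma}\le a(p)+\varepsilon e .
\end{equation}

It remains to bound $a(p)$. Let $x+w'$ be a point of $S$ nearest to $x+p$. By \eqref{eq:growth} at $x+p$, we have $\|w'-p\|_C\le e_+/\sigma\le0.6\,e/\sigma$. Thus $\|w'\|_C\le2.7\,e/\sigma$ and $t(w')\le1.7\,e/\sigma$. So \eqref{eq:lower} applies to $w'$ and gives $a(w')\le6\varepsilon e$. The derivative of $M$ at $p$ in the direction $w'-p$ is zero, which means that
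\[
a(p)^2=\big\langle R+D(p),\,R+D(w')\big\rangle_F+\mu\,p^T(C-K)(w'-p).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:step} and \eqref{eq:eplus},
\[
a(p)^2\le a(p)\,a(w')+\mu\,t(p)\,\frac{e_+}\sigma\le6\varepsilon e\,a(p)+2\varepsilon e\big(a(p)+\varepsilon e\big).
\]
The ratio $\zeta=a(p)/(\varepsilon e)$ therefore satisfies $\zeta^2\le8\zeta+2$, so $\zeta<9$. Now \eqref{eq:eplus} gives $e_+\le10\varepsilon e$, which is \eqref{eq:quadratic}.
\end{proof}

\begin{corollary}\label{cor:quad}
Let $F(x^*)=0$, and let the gap $\gamma_*$ at $x^*$ be positive. Suppose that \eqref{eq:growth} holds near $x^*$ with $S=F^{-1}(0)$ and some $\sigma\in(0,1]$. This is the case if $K$ is positive definite at $x^*$. Then, for every $x^0$ close enough to $x^*$, Algorithm \ref{alg} converges Q-quadratically to a zero of $F$.
\end{corollary}
\begin{proof}
Applying \eqref{eq:lower} at $x^*$ gives $e(x^*+v)\ge\|v\|_K-2\|v\|_C^2/\gamma_*$ for small $v$. This proves the assertion about $K$.

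By continuity of the eigenvalues, there is a ball about $x^*$ on which \eqref{eq:growth} holds and every matching has $\gamma\ge\gamma_*/2$ and $e(x)\le\sigma^2\gamma/20$. Choose $x^0$ so that $\|x^0-x^*\|_C+4.2\,e_0/\sigma$ is less than its radius. By induction, \eqref{eq:step} and \eqref{eq:quadratic} show that the iterates remain in the ball and that $e_{k+1}\le e_k/2$. They converge to a zero $\bar x$ of $F$, with $\|x^k-\bar x\|_C\le4.2\,e_k/\sigma$. Lemma \ref{lem:kahan} gives $e_k\le\|x^k-\bar x\|_C$, so by \eqref{eq:quadratic}
\[
\|x^{k+1}-\bar x\|_C\le\frac{84}{\sigma^3\gamma_*}\,\|x^k-\bar x\|_C^2 .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}
The examples here are analytic; we report no timings. Suppose that $A_1,\dots,A_\ell$ lie in the span of nonzero matrices $E_1,\dots,E_L$ that are orthogonal in the Frobenius inner product. Since $\|V\|_{(m)}^2\le m\|V\|_2^2$, the Cauchy--Schwarz inequality gives the computable bound
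\begin{equation}\label{eq:betabar}
\beta\le\bar\beta=m\sum_{j=1}^L\frac{\|E_j\|_2^2}{\|E_j\|_F^2}.
\end{equation}

\begin{example}\label{ex:spin}
Consider an open chain of $N$ spins $\frac12$, so that $n=2^N$. Let the unknowns be the nearest neighbour exchange constants and an energy shift. The basis matrices lie in the span of at most $3N$ Kronecker products of Pauli and identity matrices. These are orthogonal, with $\|E_j\|_2=1$ and $\|E_j\|_F^2=n$. Thus $\beta\le3mN/2^N$, and LP needs at least $2^N/(6mN)$ steps to halve a nonzero residual. With $C=(12mN/2^N)B$, the decrease guaranteed by Theorem \ref{thm:main} is at least $2^N/(12mN)$ times that in \eqref{eq:BWB}, at every point.
\end{example}

\begin{example}
Take any problem that satisfies the hypotheses of Corollary \ref{cor:quad}. Replace $A(x)$ by the direct sum of $A(x)$ and $N-1$ copies of $A(x)+cI$, where $c$ is a sufficiently large constant. Near $x^*$ this leaves $F$, $g$, $K$ and $\gamma$ unchanged. It also leaves $C=4m\ell\diag(\|A_i\|_2^2)$ unchanged. From a starting point near $x^*$, Algorithm \ref{alg} therefore produces the same quadratically convergent sequence for every $N$. In contrast, $\beta\le m/N$, so LP needs at least $N/(2m)$ steps for each halving of the residual.
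\end{example}

\begin{example}\label{ex:cycle}
Let $A(x)=\diag(x-1,-x-1)$, $m=1$ and $\lambda_1^*=0$. Then $F_{\min}(x)=\frac12(|x|+1)^2$ and $B=2$, and the condition $\lambda_2(x)\ge\lambda_1^*$ fails for $|x|<1$. As $x\downarrow0$ we have $g\to1$, while the largest possible decrease of $F_{\min}$ tends to zero. So for small $x>0$ neither \eqref{eq:BWB} nor \eqref{eq:main} holds for $F_{\min}$. In fact RGD LP Min, started at $\frac13$, alternates for ever between $\frac13$ and $-\frac13$.
\end{example}

\section{Conclusion}
For given basis matrices, the best constant in the descent inequality of \cite{BWB} is $1-\beta/2$, and the same number $\beta$ limits the speed of LP. The gap metric is not subject to this limit. It gives descent with unit steps from every point, using the eigenvectors that LP already computes. It also gives quadratic convergence near exact solutions that have a positive gap and satisfy an error bound.

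The global result concerns stationary points, and it does not assert that the limit solves Problem \ref{prob}. The local rates need $\gamma>0$, which fails at a solution where only part of a multiple eigenvalue is prescribed. We have shown that the weight $\mu$ is optimal, but we make no such claim for the factor $4$ in \eqref{eq:C}.

\end{document}
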